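# Small Spectral Norm under Skewed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellare showed that decision trees give upper bounds on the $q$-norm, the spectral norm associated to a mutually independent distribution $q$. This paper asks for a converse: must a boolean function of small $q$-norm be close to a shallow decision tree?

For the uniform distribution, parity says no. We show that the answer is yes once every bit is slightly biased. If each bit has mean at distance at least $\gamma$ from $1/2$, then every boolean function of $q$-norm $M$ is $\epsilon$-close to an ordinary decision tree of depth polynomial in $\log M$, $1/\gamma$ and $1/\epsilon$. The polynomial depends neither on $q$ nor on the number of variables, and polynomial dependence on each of the three quantities is necessary. The main tool is a truncated entropy inequality.

**Keywords:** spectral norm, product distributions, decision trees, influence, entropy.

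## 1 Introduction

Parity has spectral norm 1, and a decision tree must read every bit to predict it. Bias the bits and parity remains hard, but its norm becomes exponential. Does some other hard function take its place?

THE QUESTION. Let $q$ be a distribution on $\{0,1\}^n$ with independent bits of means $\mu_i\in(0,1)$. Expand $f$ in the orthonormal basis associated to $q$ [FJS], and let $L_q(f)$ be the sum of the absolute values of the coefficients.

Bellare [Be] showed, for polynomially bounded $q$, that $f$ can be learned in time polynomial in this *$q$-norm*. He obtained functions of small $q$-norm from decision trees, and asked how $L_q$ compares with the usual norm $L$ on boolean functions. I ask whether decision trees are essentially the only examples.

THE ANSWER. Call $q$ *$\gamma$-skewed* if $|\mu_i-\frac12|\ge\gamma>0$ for all $i$. The means may differ, and may be arbitrarily close to 0 or 1. Our decision trees read a single variable at each node.

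**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $q$ be $\gamma$-skewed, let $f:\{0,1\}^n\to\{-1,+1\}$, and let $0<\epsilon\le\frac12$. Then some decision tree $T$ of depth at most*
$$\left(\frac{\ln(2L_q(f))}{\gamma\epsilon}\right)^{C}$$
*satisfies $\Pr_{x\sim q}[T(x)\ne f(x)]\le\epsilon$.*

A tree of depth $h$ has $q$-norm at most $2^h$. So, up to approximation, boolean functions of quasi-polynomial $q$-norm are the same as decision trees of polylogarithmic depth. This holds even when the bias and the error are only $1/\mathrm{polylog}(n)$.

EARLIER WORK. Under the uniform distribution, boolean functions of small norm were described by Green and Sanders [GS]. Shpilka, Tal and Volk [STV] approximate them by *parity* decision trees of depth polynomial in $L(f)$ itself. Tsang, Wong, Xie and Zhang [TWXZ] conjectured structure on the scale $\mathrm{polylog}\,L(f)$, in connection with the log-rank conjecture. Zhang [Zh] obtains parity trees of depth $O(4^d\log L(f))$ when $f$ has degree $d$ over $\mathbf F_2$. Theorem 1.1 does not bear on the uniform case.

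For biased bits, Chang [Ch] bounds Fourier entropy from below in terms of influences. The only structure theorems I know that apply to our question go through total influence. For bits of a fixed common bias, Friedgut's theorem [Fr] and Proposition 2.1 below give depth $L_q(f)^{O(1/\epsilon)}$. Theorem 1.1 improves this exponentially.

Turturean's proof [Tu] of the Aaronson–Ambainis conjecture gives shallow trees for bounded polynomials of low degree. Our functions are close to polynomials of low degree, but these need not be bounded, and I do not use his theorem.

The closest work in method is that of Knop, Lovett, McGuire and Yuan [KLMY]. They show that a boolean function with few monomials has small block sensitivity at the origin, and deduce that a few variables hit all its monomials. Lemma 5.2 is a distributional analogue. It needs a different proof, since constant $q$-norm permits unbounded block sensitivity at the origin (§7.1).

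THE PLAN. In §3 I trade the $q$-norm for a weighted norm of a random restriction. The new work is in §4 and §5, where an entropy inequality is proved and used to build trees for functions of small weighted norm. In §6 standard tools undo the restriction. Lower bounds and consequences are in §7. A borrowed theorem carries its source in its heading.

## 2 Basics

CONVENTIONS. Boolean functions take values $\pm1$. A string is identified with the set of its ones. Thus $\emptyset$ is the zero string, and $x\setminus H$ is $x$ with the coordinates in $H$ set to 0. Unless stated otherwise, $x$ is drawn from $q$. A restriction of $f$ is regarded as a function of the free variables. For boolean $f$ put $v(f)=\min(\Pr[f=1],\Pr[f=-1])$.

Logarithms are natural. I write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(a\|b)$ for the relative entropy between bits of means $a$ and $b$. Pinsker's inequality is $\mathrm{kl}(a\|b)\ge2(a-b)^2$.

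THE $q$-NORM. Let
$$\sigma_i=\sqrt{\mu_i(1-\mu_i)},\qquad \phi_i=\frac{\mu_i-x_i}{\sigma_i},\qquad \phi_S=\prod_{i\in S}\phi_i .$$
Then $f=\sum_S\widehat f(S)\phi_S$ with $\widehat f(S)=\mathbf E[f\phi_S]$, and $L_q(f)=\sum_S|\widehat f(S)|$. For boolean $f$ we have $\sum_S\widehat f(S)^2=1$, so $1\le L_q(f)\le2^{n/2}$.

INFLUENCES. Let $\mathrm{Inf}_i(f)=\sum_{S\ni i}\widehat f(S)^2$ and $\mathrm{Inf}(f)=\sum_i\mathrm{Inf}_i(f)$. For boolean $f$, $\mathrm{Inf}_i(f)$ is $4\sigma_i^2$ times the probability that flipping $x_i$ changes $f$. Fixing $x_i$ to a random value preserves every other influence on average. It therefore lowers the expected total influence by exactly $\mathrm{Inf}_i(f)$.

**Proposition 2.1** *If $q$ is $\gamma$-skewed and $f$ is boolean, then $\mathrm{Inf}(f)\le\ln L_q(f)/(2\gamma^2)$.*

**Proof:** We have $\mathbf E|\phi_i|=2\sigma_i\le e^{-2\gamma^2}$, so $|\widehat f(S)|\le e^{-2\gamma^2|S|}$. Hence $\sum_S\widehat f(S)^2e^{2\gamma^2|S|}\le L_q(f)$. Apply Jensen's inequality. ■

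THREE BORROWED FACTS. A set of coordinates is a *sensitive block* at a point if flipping all of them changes the value of the function.

**Theorem 2.2** [NS] *If a polynomial of degree at most $d$ is within $1/3$ of a boolean function at every point of a cube, then no point has more than $6d^2$ disjoint sensitive blocks.*

The next statement is a special case of the two-function inequality of O'Donnell, Saks, Schramm and Servedio.

**Theorem 2.3** [OSSS] *Under any mutually independent distribution, if $f$ is boolean and $T$ is a decision tree of depth at most $h$, then $v(f)-\Pr[T\ne f]\le h\max_i\mathrm{Inf}_i(f)$.*

The last is hypercontractivity for biased bits.

**Theorem 2.4** [OD, Chapter 10] *For each $\delta\in(0,1)$ there is $c\in(0,1]$ such that, whenever all $\mu_i\in[\frac1{16},\frac{15}{16}]$, every $P:\{0,1\}^n\to\{0,1\}$ satisfies $\sum_S(1-\delta)^{|S|}\widehat P(S)^2\le(\mathbf EP)^{1+c}$.*

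## 3 Two Auxiliary Norms

Until the end of §6 assume $\gamma\le\frac14$; this affects only the constant $C$. Call $q$ *tame* if $\frac1{16}\le\mu_i\le\frac12-\gamma$ for all $i$. For tame $q$ put $\ell_i=\ln\frac{1-\mu_i}{\mu_i}$. Then
$$4\gamma\le\ell_i\le\ln15,\qquad|\phi_i(1)|=e^{\ell_i/2},\qquad|\phi_i(0)|=e^{-\ell_i/2},\qquad2\sigma_i=\frac1{\cosh(\ell_i/2)} .$$

On $0<\ell\le\ln15$, both $1-1/\cosh(\ell/2)$ and $e^{3\ell^2}-1$ are within constant factors of $\ell^2$. So we can fix an absolute constant $\delta\in(0,1)$ such that, for every tame $q$,
$$\delta e^{3\ell_i^2}+(1-\delta)2\sigma_i\le1\qquad\text{and}\qquad\delta\sigma_ie^{3\ell_i^2}\le\mu_i/10.\tag1$$
It matters that $\delta$ does not depend on $\gamma$, since the exponent $C$ will depend on $\delta$.

THE NORMS. A *random restriction* $R$ leaves each variable free with probability $\delta$ and otherwise fixes it to a value drawn from $q$, independently for each variable. Define
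$$N(f)=\sum_S|\widehat f(S)|\prod_{i\in S}e^{3\ell_i^2},\qquad K(f)=\mathbf E_R\,N(f_R).$$
Both satisfy the triangle inequality. Both are multiplicative on functions of disjoint sets of variables, and both are at least 1 on boolean functions.

**Lemma 3.1** *Let $q$ be tame.*

(1) *As a decision tree reads a random $x$, the values of $N$ and of $K$ on the successive restrictions of $f$ are supermartingales. In particular, each ever exceeds $1/\eta$ times its initial value with probability at most $\eta$.*

(2) *If $f$ is boolean, then $\mathrm{Inf}(f)\le\ln K(f)/(2\delta\gamma^2)$.*

**Proof:** Fixing $x_i$ replaces the factor $e^{3\ell_i^2}$ by $|\phi_i(x_i)|$, whose mean is at most 1. Collecting terms can only reduce the sum further. This proves (1) for $N$.

It follows that the mean of $N(f_R)$ given that $R$ fixes $i$ is at most its mean given that $R$ leaves $i$ free. The former is the expected value of $K$ after reading $x_i$, and $K(f)$ is an average of the two. This proves (1) for $K$.

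For (2), use $\delta\,\mathrm{Inf}(f)=\mathbf E\,\mathrm{Inf}(f_R)$, Proposition 2.1, the bound $L_q\le N$, and concavity of the logarithm. ■

**Lemma 3.2** *Let $q$ be $\gamma$-skewed and $f$ boolean. There are a tame $q'$ and a boolean $F$ with $K(F)\le L_q(f)$, such that any decision tree approximating $F$ under $q'$ yields one for $f$ under $q$ with no greater depth or error.*

**Proof:** Complementing a variable changes only signs of coefficients, so assume all $\mu_i<\frac12$. If $\mu_i\ge\frac1{16}$, keep $x_i$. Then $K(\phi_i)\le1$ by (1).

Otherwise let $s=\lfloor\log_4(1/\mu_i)\rfloor\ge2$. Replace $x_i$ by a product $u_1\cdots u_s$ of new independent bits of mean $p=\mu_i^{1/s}\in[\frac1{16},\frac14]$. The second part of (1) gives $K(u_j)\le1.1p$. So, as a function of the new bits, $\phi_i$ has
$$K(\phi_i)\le(1+1.1^s)\frac{\mu_i}{\sigma_i}\le(1+1.1^s)\,2^{-s}\sqrt{16/15}\le1 .$$
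Let $F$ be $f$ after these substitutions. Then $K(F)\le\sum_S|\widehat f(S)|\prod_{i\in S}K(\phi_i)\le L_q(f)$.

To simulate a tree for $F$, read $x_i$ when one of its new bits is first requested, and sample those bits conditioned on their product being $x_i$. Some fixing of the coins does at least as well as the average. ■

## 4 A Truncated Entropy Inequality

Throughout this section $S$ is a random subset of $\{1,\dots,n\}$, generated from $x$ by a fixed channel, and
$$m_i=m_i(x)=\Pr[i\in S\mid x].$$

If $S$ carries little information about $x$, then $x$ looks typical on $S$. We need a similar statement for the part of $S$ on which $m_i$ is large. The difficulty is that $S$ need not reveal which part this is. We will buy that knowledge one scale at a time.

### 4.1 Hints

A *hint* is a finitely valued random variable that is conditionally independent of $S$ given $x$.

**Lemma 4.1** *For any distribution of $x$ and any $t>0$ there is a hint $Y$ such that $I(Y;x)\le t\,I(Y;S)$ and, for every $i$,*
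$$\mathbf E\big[m_i\mathbf 1\{m_i\ge2/t\}\mid Y\big]\le4t\,\Pr[i\in S\mid Y]^2 .$$

The proof uses the envelope construction of Witsenhausen and Wyner [WW] and a perturbation familiar from strong data processing inequalities [AGKN].

**Proof:** For a distribution $\nu$ of $x$, let $\nu^*$ be the resulting distribution of $S$. Put $\Phi(\nu)=\mathrm{Ent}(\nu)-t\,\mathrm{Ent}(\nu^*)$, where $\mathrm{Ent}$ is Shannon entropy.

Write the given distribution as a finite mixture $\nu=\sum_y\lambda_y\nu_y$, with all $\lambda_y>0$, so as to maximize $\sum_y\lambda_y\Phi(\nu_y)$. The maximum exists because the convex hull of the graph of $\Phi$ is compact. Let $Y$ be the index of the component. Comparison with the trivial mixture gives
$$t\,I(Y;S)-I(Y;x)=\sum_y\lambda_y\Phi(\nu_y)-\Phi(\nu)\ge0 .$$

Fix $y$ and $i$. Let $a=\nu_y\{m_i\ge2/t\}$, which we may assume positive, and let $\nu'$ be $\nu_y$ conditioned on this event. For small $s>0$ write $\nu_y=s\nu'+(1-s)\nu''$. The index of this mixture has information $s\ln(1/a)+O(s^2)$ about $x$. Its information about $S$ is at least $s\,\mathrm{KL}(\nu'^*\|\nu_y^*)$. Splitting $\nu_y$ cannot improve the maximum, so letting $s\to0$ gives
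$$t\,\mathrm{KL}(\nu'^*\|\nu_y^*)\le\ln(1/a).$$

Let $m$ and $m'\ge2/t$ be the means of $m_i$ under $\nu_y$ and $\nu'$. By data processing,
$$\mathrm{KL}(\nu'^*\|\nu_y^*)\ge\mathrm{kl}(m'\|m)\ge m'\ln\frac{m'}{em}.$$
Hence $a\le(em/m')^2$; when $m'<em$ this is trivial. The quantity to be bounded is $am'\le e^2m^2/m'\le4tm^2$. ■

### 4.2 The Inequality

Write $g^+=\max(g,0)$ and $g^-=\max(-g,0)$.

**Lemma 4.2** *Let $x\sim q$ and $G\ge1$. Let $g_i:\{0,1\}\to[-G,G]$ satisfy $\mathbf E\,g_i(x_i)\le-(g_i(1)-g_i(0))^2$. For $0<\theta<1$ put*
$$W_i=m_i\Big(g_i(x_i)^+\,\mathbf 1\{m_i\ge\theta\}-g_i(x_i)^-\,\mathbf 1\{m_i\ge\theta^3\}\Big).$$
*Then*
$$\mathbf E\sum_iW_i\le I(S;x)+50\,G\theta\,\mathbf E|S| .$$

The coefficient of $I(S;x)$ does not grow with the number of scales between $\theta$ and 1. Avoiding such a loss by a penalized optimization at each scale is in the spirit of van Handel's interpolation method [vH].

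**Proof:** Let $t_j=2^j$, and let $J$ be least with $t_J\ge2/\theta$. We build a transcript in stages $j=1,\dots,J$. Stage $j$ has two steps.

- Apply Lemma 4.1, with $t=t_j$, to the distribution of $x$ given the transcript. Append the hint $Y_j$.
- Let $U_j$ be the set of unread coordinates $i$ that now have $\Pr[i\in S\mid\text{transcript}]\ge\theta^2$. Read them in increasing order, appending their values.

At all times the transcript is itself a hint. Let $U=\bigcup_jU_j$. Since $\theta^2\Pr[i\in U]\le\Pr[i\in S]$, we have
$$\mathbf E|U|\le\theta^{-2}\,\mathbf E|S|.\tag2$$

*Late coordinates.* Call $i$ *late* if, for some $j$, it is unread at the end of stage $j$ although $m_i\ge2/t_j$. Whether $i$ is unread at the end of stage $j$ is known just after $Y_j$ is appended. If it is, its conditional probability of lying in $S$ at that moment is below $\theta^2$. So Lemma 4.1 gives
$$\Lambda:=\sum_i\mathbf E\big[m_i\mathbf 1\{i\text{ late}\}\big]\le\sum_{j\le J}4t_j\theta^2\,\mathbf E|S|\le32\,\theta\,\mathbf E|S|.\tag3$$

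*One reading.* Condition on a transcript $\tau$ after which $i$ is about to be read in stage $j$. Put
$$p=\Pr[i\in S\mid\tau],\qquad u=\Pr[x_i=1\mid\tau],\qquad u'=\Pr[x_i=1\mid\tau,\,i\in S],$$
with $u'=u$ if $p=0$. Also put $e_i=\mathbf E[m_i\mathbf 1\{i\text{ late}\}\mid\tau]$. Unless $i$ is late we have $m_i\le4/t_j$ (trivially so when $j=1$). Thus $p\le4/t_j+e_i$.

Let $\ell=g_i(1)-g_i(0)$ and $d_i=\mathrm{kl}(u\|\mu_i)$. Let $I_i$ be the mutual information of $S$ and $x_i$ given this particular $\tau$, so that $I_i\ge p\,\mathrm{kl}(u'\|u)$. By the hypothesis on $g_i$ and Pinsker's inequality,
$$\begin{aligned}\mathbf E\big[\mathbf 1\{i\in S\}g_i(x_i)\mid\tau\big]&\le p\big(-\ell^2+\ell(u'-u)+\ell(u-\mu_i)\big)\\&\le\tfrac12p(u'-u)^2+\tfrac12p(u-\mu_i)^2\\&\le I_i+d_i/t_j+e_i/2 .\end{aligned}\tag4$$

*Adding up.* Let $A_j=\mathbf E\sum_{i\in U_j}d_i$. Let $\Delta_j$ be the mutual information of $Y_j$ and $S$ given the preceding transcript.

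Consider the relative entropy, with respect to $q$, of the unread coordinates given the transcript. It starts at zero and is never negative. Appending $Y_j$ raises its expectation by the conditional information of $Y_j$ about $x$, which is at most $t_j\Delta_j$. By the chain rule, the readings of stage $j$ lower its expectation by $A_j$. So every partial sum of the sequence $t_j\Delta_j-A_j$ is nonnegative. As $1/t_j$ decreases, summation by parts gives
$$\sum_jA_j/t_j\le\sum_j\Delta_j .$$
The chain rule also gives
$$\sum_j\Delta_j+\mathbf E\sum_{i\in U}I_i=I(S;\text{final transcript})\le I(S;x).$$
Summing (4) over all readings, we obtain
$$\mathbf E\sum_{i\in U}m_ig_i(x_i)=\mathbf E\sum_{i\in S\cap U}g_i(x_i)\le I(S;x)+\Lambda/2 .$$

Finally, if $i\in U$ then $W_i\le m_ig_i(x_i)+G\theta^3$. If $i\notin U$ then $W_i\le Gm_i\mathbf 1\{i\text{ late}\}$, because $\theta\ge2/t_J$. Therefore
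$$\mathbf E\sum_iW_i\le I(S;x)+(G+\tfrac12)\Lambda+G\theta^3\,\mathbf E|U| ,$$
and (2) and (3) finish the proof. ■

## 5 Upper Bounds: Functions of Small Weighted Norm

In this section $q$ is tame, $f$ is boolean, $N(f)\le M$, and $0<\epsilon\le\frac12$. A quantity is *polynomial* if it is at most an absolute power of $\ln(2M)/(\gamma\epsilon)$.

### 5.1 A Potential

For a partial assignment $\rho\in\{0,1,*\}^n$ define
$$\Psi(\rho)=\sum_S|\widehat f(S)|\prod_{i\in S}a_i(\rho_i),$$
where $a_i(*)=e^{2\ell_i^2}$ and $a_i(z)=e^{\ell_i^2}|\phi_i(z)|$ for $z\in\{0,1\}$. Let $\pi_\rho$ be the distribution on sets $S$ proportional to the terms of this sum.

For a full assignment $y$ we have $\Psi(y)\ge|f(y)|=1$. Changing a $*$ to 0 cannot increase $\Psi$, so $\Psi(\rho)\ge1$ always. Also $\Psi(*^n)\le M$ and $\mathbf E\,\Psi(x)\le M$.

**Lemma 5.1** *Let $y\in\{0,1\}^n$. On the cube $\{z:z\subseteq y\}$, the function $f$ has at most $\gamma^{-4}\ln^2(3\Psi(y))$ disjoint sensitive blocks at any point.*

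**Proof:** On this cube $|\phi_S(z)|\le|\phi_S(y)|$. Since $\ell_i^2\ge16\gamma^2$, the terms of the Fourier series with $|S|>d$ contribute at most $e^{-16\gamma^2d}\Psi(y)$ in absolute value. This is $1/3$ for $d=\ln(3\Psi(y))/(16\gamma^2)$. Apply Theorem 2.2. ■

### 5.2 Zeroing a Few Variables

**Lemma 5.2** *There is a set $H$ of polynomial size with $\Pr[f(x\setminus H)\ne f(\emptyset)]\le\epsilon$.*

If there is no such set, we will collect many disjoint sensitive blocks at $\emptyset$ while barely increasing $\Psi$, contrary to Lemma 5.1. Setting a block to 1 may increase $\Psi$ enormously. Lemma 4.2 shows that, for a suitable block, setting other variables to 0 undoes almost all of the increase.

**Proof:** Set
$$b=\gamma^{-4}\ln^2(6M/\epsilon),\qquad k=\lfloor\gamma^{-4}\ln^2(3eM)\rfloor+1,\qquad D=\frac{\ln M+kb}{\gamma^2},$$
$$\theta=\frac{\epsilon}{2k(9b+450D)},\qquad h=k\,(b+D\theta^{-3}).$$
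The number $h$ is polynomial. Suppose no set of size at most $h$ works.

Let $g_i(z)=\ln(a_i(z)/a_i(*))$, so that
$$g_i(1)=\ell_i/2-\ell_i^2,\qquad g_i(0)=-\ell_i/2-\ell_i^2 .$$
Since $\mu_i<\frac12$, these functions satisfy the hypotheses of Lemma 4.2 with $G=9$.

*Crude bounds.* Let $\rho$ have at most $kb$ ones. Since $g_i(1)\le1$,
$$\Psi(\rho)\,\mathbf E_{S\sim\pi_\rho}e^{\gamma^2|S|}\le\sum_S|\widehat f(S)|\prod_{i\in S}a_i(\rho_i)e^{\ell_i^2}\le Me^{kb}=e^{\gamma^2D}.$$
Hence $\ln\Psi(\rho)\le\gamma^2D$ and, by Jensen's inequality, $\mathbf E_{\pi_\rho}|S|\le D$.

*Cleaning.* Call $\rho$ *clean* if $\pi_\rho(i\in S)<\theta^3$ for every free $i$. To clean $\rho$, repeatedly set an offending free coordinate to 0. Each step multiplies $\Psi$ by at most $1-\theta^3(1-e^{-2\gamma})\le e^{-\gamma\theta^3}$. As $\Psi\ge1$, an assignment with at most $kb$ ones becomes clean within $D\theta^{-3}$ steps.

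*The induction.* For $j=0,\dots,k$ we construct a clean $\rho_j$ such that:

- its ones form $j$ disjoint sensitive blocks at $\emptyset$, each of size at most $b$;
- it has at most $(j+1)D\theta^{-3}$ zeros;
- $\Psi(\rho_j)\le Me^{j/k}$.

Obtain $\rho_0$ by cleaning $*^n$. Now let $j<k$ and $\rho=\rho_j$, and let $H$ be the set of coordinates fixed by $\rho$. Then $|H|\le h$. By our supposition and Markov's inequality, the set
$$\mathcal G=\{x:\ f(x\setminus H)\ne f(\emptyset),\ \ \Psi(x)\le2M/\epsilon\}$$
has probability at least $\epsilon/2$.

For $x\in\mathcal G$ choose a minimal $B\subseteq x\setminus H$ with $f(B)\ne f(\emptyset)$. Each element of $B$ is a sensitive block at the point $B$, so $|B|\le b$ by Lemma 5.1. Form $\rho^x$ from $\rho$ by setting $B$ to 1 and then cleaning, and let $Z$ be the set of new zeros. For $x\notin\mathcal G$ put $\rho^x=\rho$ and $B=Z=\emptyset$.

Draw $x\sim q$ and then $S\sim\pi_{\rho^x}$, and let $m_i=\Pr[i\in S\mid x]$. Averaging $\ln(\pi_{\rho^x}(S)/\pi_\rho(S))$ over $S$ gives, for each $x$,
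$$\ln\frac{\Psi(\rho^x)}{\Psi(\rho)}=\sum_{i\in B}m_ig_i(1)+\sum_{i\in Z}m_ig_i(0)-\mathrm{KL}(\pi_{\rho^x}\|\pi_\rho).\tag5$$
Compare this with the quantities $W_i$ of Lemma 4.2, for $i\notin H$.

- If $i\in B$ then $x_i=1$, and $m_ig_i(1)\le W_i+9\theta$.
- If $i\in Z$ then $g_i(0)\le-g_i(x_i)^-$, so $m_ig_i(0)\le W_i$.
- Otherwise $i$ is free in the clean assignment $\rho^x$, so $m_i<\theta^3$ and $W_i=0$.

The two sums in (5) thus total at most $9b\theta+\sum_{i\notin H}W_i$. Apply Lemma 4.2 to the random set $S\setminus H$. We have $\mathbf E|S|\le D$ and
$$I(S\setminus H;x)\le I(S;x)\le\mathbf E\,\mathrm{KL}(\pi_{\rho^x}\|\pi_\rho).$$
So the information is paid for by the last term of (5), and
$$\mathbf E\ln\frac{\Psi(\rho^x)}{\Psi(\rho)}\le(9b+450D)\,\theta=\frac{\epsilon}{2k}.$$
The logarithm vanishes outside $\mathcal G$. It is therefore at most $1/k$ for some $x\in\mathcal G$, and we take $\rho_{j+1}=\rho^x$.

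*The contradiction.* Let $y$ be $\rho_k$ with its free coordinates set to 0. Then $\Psi(y)\le eM$, while the cube below $y$ contains $k$ disjoint sensitive blocks at $\emptyset$. This contradicts Lemma 5.1. ■

### 5.3 The Tree

As in the classical simulation of [BBCMW], we read sets of variables in rounds, and block sensitivity limits the number of rounds needed.

**Proposition 5.3** *Some decision tree of polynomial depth computes $f$ with error at most $\epsilon$.*

**Proof:** Let $\eta=\epsilon/3$, $\beta=\lfloor\gamma^{-4}\ln^2(3M/\eta)\rfloor$ and $r=2\beta+1$. The tree runs for $r$ rounds.

In round $j$ let $f_j$ be the current restriction of $f$. If $N(f_j)>M/\eta$, give up and output 1. Otherwise apply Lemma 5.2 to $f_j$ with error $\eta/r$, obtaining a set $H_j$ of free variables. Record the vote $c_j=f_j(\emptyset)$ and read $H_j$. After the last round output the majority vote. The depth is polynomial.

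Each of the following events has probability at most $\eta$:

- the tree gives up (Lemma 3.1);
- some recorded vote $c_j$ differs from $f(x\setminus H_j)$ (Lemma 5.2 and a union bound);
- $\Psi(x)>M/\eta$, where $\Psi$ is the potential of the original $f$ (Markov's inequality).

Suppose none occurs. If $c_j\ne f(x)$, then $x\cap H_j$ is a sensitive block at $x$ in the cube below $x$. These blocks are disjoint, so by Lemma 5.1 at most $\beta$ votes are wrong. The majority is therefore right. ■

## 6 Proof of the Main Theorem

AN INFLUENTIAL VARIABLE. We now have trees for most random restrictions, but different restrictions may use different variables. To find one variable that matters for $f$ itself, we apply hypercontractivity to pivotal sets, following Kahn, Kalai and Linial [KKL]. Random restrictions of functions with small influences are also studied in [EWW].

**Lemma 6.1** *There is an absolute constant $C_0$ such that, if $q$ is tame and $f$ is boolean and nonconstant with $K(f)\le M$, then*
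$$\max_i\mathrm{Inf}_i(f)\ge\left(\frac{\gamma\,v(f)}{\ln(2M)}\right)^{C_0}.$$

**Proof:** Put $\eta=\delta v(f)/4$. For a random restriction,
$$\mathbf E\,\mathrm{Var}(f_R)=\sum_S\widehat f(S)^2\big(1-(1-\delta)^{|S|}\big)\ge\delta\,\mathrm{Var}(f).$$
Boolean functions satisfy $2v\le\mathrm{Var}\le4v$, so $\mathbf E\,v(f_R)\ge2\eta$. As $v\le\frac12$, it follows that $v(f_R)\ge\eta$ with probability at least $2\eta$. Also $N(f_R)\le M/\eta$ except with probability $\eta$. So both hold with probability at least $\eta$.

When they do, Proposition 5.3 gives a tree for $f_R$ with error $\eta/2$. Its depth is at most a number $h$ that is an absolute power of $\ln(2M)/(\gamma v(f))$. By Theorem 2.3, some variable has influence at least $\eta/(2h)$ on $f_R$. Hence
$$\mathbf E\sum_{i\text{ free}}\mathrm{Inf}_i(f_R)^2\ge\frac{\eta^3}{4h^2}.\tag6$$

Let $P_i$ indicate that flipping $x_i$ changes $f$. It does not depend on $x_i$, and $\mathbf EP_i\le5\,\mathrm{Inf}_i(f)$ because $q$ is tame. When $i$ is free, $\mathrm{Inf}_i(f_R)\le\mathbf E[P_i\mid R]$. By Theorem 2.4,
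$$\mathbf E\big[\mathbf E[P_i\mid R]^2\big]=\sum_S(1-\delta)^{|S|}\widehat{P_i}(S)^2\le25\,\mathrm{Inf}_i(f)^{1+c},$$
where $c$ is absolute because $\delta$ is. So the left side of (6) is at most $25\,\mathrm{Inf}(f)\max_i\mathrm{Inf}_i(f)^c$. Bound $\mathrm{Inf}(f)$ by Lemma 3.1 and rearrange. ■

PROOF OF THEOREM 1.1. We finish with the greedy procedure of Aaronson and Ambainis [AA]. Let $M=L_q(f)$. By Lemma 3.2 it suffices to treat a boolean $F$ with $K(F)\le M$ under a tame distribution.

At a node where the current restriction is $F'$, stop if $v(F')\le\epsilon/3$ or $K(F')>3M/\epsilon$. Otherwise read the most influential variable of $F'$. By Lemma 6.1 its influence is at least
$$\xi=\left(\frac{\gamma\epsilon}{3\ln(6M/\epsilon)}\right)^{C_0}.$$
Each reading lowers the expected total influence by at least $\xi$. So the expected number of readings is at most $\mathrm{Inf}(F)/\xi$. Cut the tree at depth $\lfloor3\,\mathrm{Inf}(F)/(\xi\epsilon)\rfloor$, and label each leaf with the more likely value of $F$ there.

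A path is cut with probability at most $\epsilon/3$. By Lemma 3.1, it stops because of $K$ with probability at most $\epsilon/3$. The remaining leaves contribute error at most $\epsilon/3$. Finally $\mathrm{Inf}(F)\le\ln M/(2\delta\gamma^2)$, so the depth is at most an absolute power of $\ln(2M)/(\gamma\epsilon)$. ■

## 7 Lower Bounds and Consequences

### 7.1 All Three Parameters Are Needed

Let all $\mu_i$ equal $p=\frac12-\gamma$. Put $\sigma=\sqrt{p(1-p)}$ and $\lambda=p+\sigma$, so that $p<\lambda<1$. A product of $w$ variables has $q$-norm $\lambda^w$. Let
$$\kappa=\frac{\ln(1/p)}{\ln(\lambda/p)}>1 .$$
For example, $\kappa\approx1.38$ when $p=\frac14$.

**Proposition 7.1**

(1) *Parity has $q$-norm at most $e^{2\gamma n}$, and error below $p$ requires depth $n$. So for small $\gamma$, constant norm and constant error can require depth $\Omega(1/\gamma)$.*

(2) *For fixed $p$ and arbitrarily large $M$, some boolean function of $q$-norm at most $M$ requires depth $\Omega((\ln M)^\kappa)$ for error below $1/32$.*

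(3) *For fixed $p$ and arbitrarily small $\epsilon$, some boolean function of $q$-norm at most 9 requires depth $\Omega(\epsilon^{1-\kappa})$ for error $\epsilon$.*

**Proof:** For (1), note that $(-1)^{x_i}=2\gamma+2\sigma\phi_i$ and $2\sigma\le1$. At a leaf with an unread variable, the conditional mean of parity is at most $2\gamma$ in absolute value, so the error there is at least $p$.

For the rest use the tribes function $f=2\prod_{j\le r}(1-A_j)-1$, where the $A_j$ are products of disjoint sets of $w$ variables. Then
$$L_q(f)\le1+2(1+\lambda^w)^r\le3\exp(r\lambda^w).$$
Suppose $\eta=rp^w\le\frac12$. A leaf of depth at most $r/2$ leaves at least $r/2$ tribes untouched. So $\Pr[f=-1\mid\text{leaf}]\ge1-e^{-\eta/2}\ge\eta/4$, and the error at the leaf is at least $\frac\eta4\Pr[f=1\mid\text{leaf}]$. Since $\Pr[f=1]\ge\frac12$, a tree of depth at most $r/2$ has error at least $\eta/8$.

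Now let $w$ grow. For (2) take $r=\lfloor p^{-w}/2\rfloor$, so that $\eta\ge\frac14$ and $r\lambda^w=O(r^{1/\kappa})$. For (3) take $r=\lfloor\lambda^{-w}\rfloor$ and $\epsilon=\eta/9$. ■

In particular, no bound on the depth of an *exact* tree follows from the $q$-norm.

### 7.2 Symmetry Forces Large Norm

Bellare bounded the norm of majority from below by computing its coefficients. Under a skewed distribution, symmetry and balance are enough.

**Corollary 7.2** *There is an absolute $c_1>0$ with the following property. Let $q$ be $\gamma$-skewed with all means equal. If a boolean $f$ is invariant under a transitive group of permutations of the variables, then*
$$L_q(f)\ge\tfrac12\exp\big(\gamma\,v(f)\,n^{c_1}\big).$$

**Proof:** Assume $v=v(f)>0$ and put $X=\ln(2L_q(f))/(\gamma v)$. Then $X\ge1/\gamma\ge2$. Theorem 1.1 gives a tree with error $v/2$ and depth at most $X^{2C}$. All influences are equal, so Theorem 2.3 and Proposition 2.1 give
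$$\frac v2\le X^{2C}\,\frac{\ln L_q(f)}{2\gamma^2n}.$$
Hence $n\le X^{2C+2}$. ■

For example, take any edge density bounded away from $\frac12$. Every graph property whose probability is bounded away from 0 and 1 then has $q$-norm $\exp(n^{\Omega(1)})$.

### 7.3 The Two Norms Compared

Bellare closes by asking for a boolean function whose $q$-norm is polynomial and whose usual norm is not. The first part below supplies one by hiding a hard function on a rare event. The second shows that, for skewed $q$, any gap beyond quasi-polynomial disappears after a small change in the function.

**Corollary 7.3**

(1) *If all $\mu_i=\frac14$ and $4$ divides $n$, some boolean $f$ has $L_q(f)\le3$ and $L(f)\ge2^{n/4}$.*

(2) *If $q$ is $\gamma$-skewed, every boolean $f$ is $\epsilon$-close under $q$ to a boolean $T$ such that*
$$\log_2L_{q'}(T)\le\left(\frac{\ln(2L_q(f))}{\gamma\epsilon}\right)^C$$
*for every mutually independent $q'$, including the uniform distribution.*

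**Proof:** For (1) let $m=n/2$. Let $\mathrm{IP}$ be the inner product function on $m$ variables, which has $L(\mathrm{IP})=2^{m/2}$ [Be, Theorem 6.3]. Put
$$f(x,y)=1+y_1\cdots y_m\,(\mathrm{IP}(x)-1).$$
Here $\lambda=(1+\sqrt3)/4<2^{-1/2}$, so $L_q(f)\le1+\lambda^m(2^{m/2}+1)\le3$. Fixing variables cannot increase $L$, so $L(f)\ge L(\mathrm{IP})$.

For (2) take the tree of Theorem 1.1. Under any $q'$, the norms of $x_i$ and $1-x_i$ add up to $1+2\sigma_i'\le2$. Writing $T=x_iT_1+(1-x_i)T_0$ and using induction, a tree of depth $h$ has $L_{q'}(T)\le2^h$. ■

PROBLEM. The exponent $C$ that comes out of the proof is very large, mainly because of the small constant $\delta$. Proposition 7.1 shows only that $C\ge2$, since $\kappa\to2$ as $p\to0$. What is the best exponent of $\ln L_q(f)$?
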